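# Second-Order Optimal Variance-Aware Off-Policy Evaluation with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation from $K$ episodes of a linear Markov decision process with horizon $H$, dimension $d$ and smallest covariance eigenvalue $\kappa$. The variance-aware bound of Min, Wang, Zhou and Gu (2021) adds the errors of the stages, floors the variances at a constant, has a $K^{-3/4}$ remainder, and needs at least order $d^3H^6/\kappa^2$ samples. We give an estimator, `VA-BAL`, whose leading term is the root sum of squares of the stage errors, with no variance floor and with constant arbitrarily close to one. Its remainder is $\tilde O(1/K)$, it accepts trajectory data, and the guarantee holds from $\tilde O(H/\kappa)$ episodes on. Lower bounds show that the remainder and the sample size are minimax optimal up to logarithmic factors. We also show that $\tilde\Theta(H^4/\kappa)$ episodes are sufficient, and in the worst case necessary, to attain the leading term of Min et al. with no remainder.

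## 1 Introduction

Offline reinforcement learning draws conclusions about decision rules from logged experience. Its most basic task is *off-policy evaluation* (OPE): estimating the value $v^\pi$ of a target policy from episodes collected by another policy. For large state spaces, a standard model is the linear Markov decision process (MDP) of Jin et al. (2020).

In this model, Duan et al. (2020) analyzed fitted Q-evaluation (FQE), with a bound that charges each transition its worst-case variance. Min et al. (2021) weighted the regressions by estimated variances. Their main theorem states that, with high probability,

$$
|\hat v-v^\pi|\le \tilde O\Big(\frac{1}{\sqrt K}\sum_{h=1}^H\|\mathbf v_h\|_{\Lambda_h^{-1}}\Big)+\tilde O\big(C_4K^{-3/4}\big). \tag{1}
$$

Here $\mathbf v_h$ is the mean feature of the target policy, $\Lambda_h$ is a covariance matrix weighted by floored inverse variances, and $C_4$ depends on the instance. The theorem assumes independent samples at different stages and requires $K\gtrsim d^3H^6/\kappa^2$.

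Later work developed asymptotic efficiency theory and sharper finite-sample analyses of unweighted estimators (Section 5). To our knowledge, (1) is still the best finite-sample guarantee for variance-weighted OPE in this model, and the amount of data that such a guarantee requires has not been determined.

Our contributions are the following.

- We propose `VA-BAL` (Variance-Aware Balancing), which uses only least squares and convex programs. Its root mean squared error is at most $(1+4\varepsilon)\sqrt{\mathcal V/K}+\tilde O(1/K)$, where $\mathcal V$ is the variance of any bounded oracle reweighting of the true Bellman residuals. This holds from $\tilde O(H/\kappa)$ episodes on (Theorem 4.1).
- We prove matching lower bounds for the first-order term, the second-order term and the sample size (Theorem 4.3). The sample size marks a phase transition: within a polylogarithmic window of $K$, the minimax error falls from order $H$ to $O(H/\sqrt d)$.
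- We determine when the leading term of (1) can be attained on its own. A root-sum-of-squares version of it holds from $\tilde O(H^4/\kappa)$ episodes on (Corollary 4.2), and no estimator can guarantee even the original version with substantially fewer (Theorem 4.4).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|u\|_A=(u^\top Au)^{1/2}$. The symbol $\circ$ is the entrywise product, and square roots of vectors are entrywise. The letter $c$ denotes positive universal constants that may change between occurrences. The relation $\lesssim$ hides such constants, and $\tilde O$ also hides logarithms.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An episodic MDP has transition kernels $\mathbb P_h$ and mean rewards $r_h\in[0,1]$ for $h\in[H]$. We write $x=(s,a)$ for a state-action pair. The target policy $\pi$ has value functions $Q_h^\pi$ and $V_h^\pi$, with $V^\pi_{H+1}=0$. The mean and variance of $V(s')$ under $s'\sim\mathbb P_h(\cdot|x)$ are $\mathbb P_hV(x)$ and $\mathbb V_hV(x)$.

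**Assumption 2.1 (Linear MDP).** For a known feature map $\phi$ with values in $\mathbb R^d$, there are vectors $\gamma_h$ and vectors of finite signed measures $\mu_h$ such that $r_h(x)=\langle\phi(x),\gamma_h\rangle$ and $\mathbb P_h(\cdot|x)=\langle\phi(x),\mu_h(\cdot)\rangle$.

Consequently $\mathbb P_hV$ is linear in $\phi$ for every bounded $V$. Put $\psi_h(s)=\int\phi(s,a)\,\pi_h(\mathrm da|s)$ and $\psi_{H+1}=0$. Then $Q_h^\pi=\phi^\top\theta_h$ and $V_h^\pi=\psi_h^\top\theta_h$ for some vectors $\theta_h$.

### 2.2 Off-policy Evaluation

The policy $\pi$ and the initial distribution $\xi_1$ are known, and the goal is to estimate $v^\pi=\mathbb E_{s\sim\xi_1}V_1^\pi(s)$. Let $\mathbf v_h=\mathbb E_\pi\phi(x_h)$. Of these vectors only $\mathbf v_1$ is known.

**Assumption 2.2 (Data).** The episodes $(x_{k,h},r_{k,h},s'_{k,h})_{h\in[H]}$, $k\in[K]$, are i.i.d. Given $x_{k,h}$ and the earlier stages of episode $k$, the variables $s'_{k,h}$ and $r_{k,h}$ are independent, $s'_{k,h}\sim\mathbb P_h(\cdot|x_{k,h})$, and $r_{k,h}$ has mean $r_h(x_{k,h})$ and variance at most a known $\sigma_r^2\ge0$.

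This covers trajectories of an unknown behavior policy as well as the stage-wise independent sampling of Min et al. Let $\mathbb E_h$ denote expectation under the law of $x_{k,h}$, and put $\phi_{k,h}=\phi(x_{k,h})$ and $\Sigma_h=\mathbb E_h[\phi\phi^\top]$.

**Assumption 2.3 (Coverage).** For all $h$ and $x$, $\Sigma_h\succ0$ and $\|\phi(x)\|^2_{\Sigma_h^{-1}}\le L$.

Taking expectations shows that $L\ge d$. If $\|\phi\|_2\le1$, one can take $L=1/\kappa$, where $\kappa=\min_h\lambda_{\min}(\Sigma_h)$. The algorithm receives $L$ as an input; Appendix A shows that $\kappa$ need not be known.

Define

$$\sigma_h^2(x)=\mathbb V_hV_{h+1}^\pi(x)+\sigma_r^2 ,$$

and let $B$ be a known number with $V_h^\pi\le B$ and $\sigma_h\le B$ for all $h$. When $\sigma_r\le1$, the choice $B=H$ is valid.

**Definition 2.4.** Square-integrable functions $w=(w_h)_{h\in[H]}$ are *balancing weights* if $\mathbb E_h[w_h\phi]=\mathbf v_h$ for every $h$. We write

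$$
\mathcal V(w)=\sum_h\mathbb E_h[w_h^2\sigma_h^2],\qquad \|w\|_2^2=\sum_h\mathbb E_h[w_h^2],\qquad \|w\|_\infty^2=\sum_h\sup_x w_h(x)^2 .
$$

For $\tau>0$ let $\Lambda_h(\tau)=\mathbb E_h[\phi\phi^\top/(\sigma_h^2+\tau)]$. By Lemma F.4,

$$
\sum_h\|\mathbf v_h\|^2_{\Lambda_h(\tau)^{-1}}=\min_w\big\{\mathcal V(w)+\tau\|w\|_2^2\big\}, \tag{2}
$$

where the minimum is over balancing weights. The matrix in (1) is $\Lambda_h=\mathbb E_h[\phi\phi^\top/(\max\{1,\mathbb V_hV^\pi_{h+1}\}+1)]$.

## 3 Algorithm

### 3.1 Regression as Forward Reweighting

Let $I$ be a set of episodes and $\hat\Sigma_h=\sum_{k\in I}\phi_{k,h}\phi_{k,h}^\top$. A *forward pass* on $I$ started at $(h_0,u)$ sets $\hat u_{h_0}=u$. For $h=h_0,\dots,H$ it chooses $\alpha_h\in\mathbb R^I$ satisfying the first equation below, and defines $\hat u_{h+1}$ by the second:

$$
\sum_{k\in I}\alpha_{k,h}\phi_{k,h}=\hat u_h,\qquad \hat u_{h+1}=\sum_{k\in I}\alpha_{k,h}\psi_{h+1}(s'_{k,h}). \tag{3}
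$$

Its output $\sum_{h\ge h_0}\sum_{k\in I}\alpha_{k,h}r_{k,h}$ estimates $u^\top\theta_{h_0}$. Whenever a Gram matrix is singular, we set the corresponding weights or regression coefficients to zero.

The least-norm choice is $\alpha_{k,h}=\hat u_h^\top\hat\Sigma_h^{-1}\phi_{k,h}$. It has $\|\alpha_h\|_2=\|\hat u_h\|_{\hat\Sigma_h^{-1}}$ and reproduces unregularized FQE. We take this forward formulation from Li and Jiang (2026). The new ingredient is the choice of $\alpha_h$.

### 3.2 The Proposed Algorithm

**Data splitting.** Fix $\varepsilon\in(0,1/8]$ and put $\ell=\varepsilon^{-1}\log K$. Let $J$ be the smallest odd integer that is at least $40\log K$, and let $b=\lfloor\varepsilon K/J\rfloor$. The folds $\mathcal D_1$ and $\mathcal D_2$ each consist of $J$ blocks of $b$ episodes. Each remaining episode goes independently to $\mathcal D_3$ with probability $\varepsilon$, and otherwise to $\mathcal D_4$.

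**Pilot estimators.** On each block of $\mathcal D_1$, run the least-norm pass started at $(h,\psi_h(s))$. Let $\bar V_h(s)$ be the median of the outputs, clipped to $[0,B]$, and let $\bar V_{H+1}=0$. This takes one run of FQE per block.

On each block of $\mathcal D_2$ and for $j=1,2$, regress $\bar V_{h+1}(s'_{k,h})^j$ on $\phi_{k,h}$ by ordinary least squares. Let $\bar M_{h,j}(x)$ be the median of the predictions at $x$, clipped to $[0,B^j]$.

**Variance estimators.** Fix $h$. For $k\in\mathcal D_3\cup\mathcal D_4$ put $\bar m_k=\bar M_{h,1}(x_{k,h})$ and $y_k=B^{-2}(\bar V_{h+1}(s'_{k,h})-\bar m_k)^2$. Let $\mathcal F_h$ be the set of $f\in[0,1]^{\mathcal D_3\cup\mathcal D_4}$ of the form

$$f_k=\big\langle(\phi_{k,h},\ \bar m_k\phi_{k,h},\ \bar m_k^2),\ \omega\big\rangle,\qquad\omega\in\mathbb R^{2d+1}.$$

We fit the squared residuals with the Poisson loss:

$$
\hat f\in\arg\min_{f\in\mathcal F_h}\sum_{k\in\mathcal D_3}l_k(f),\qquad l_k(f)=f_k-(y_k+K^{-1})\log(f_k+K^{-1}). \tag{4}
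$$

For $k\in\mathcal D_4$ we then form two estimates of $\sigma_h(x_{k,h})$:

$$
\hat\sigma^{(1)}_{k,h}=\sqrt{B^2\hat f_k+\sigma_r^2},\qquad
\hat\sigma^{(2)}_{k,h}=\min\Big\{B,\sqrt{(\bar M_{h,2}(x_{k,h})-\bar m_k^2)_++\sigma_r^2}\Big\}. \tag{5}
$$

The second follows the two-moment construction of Min et al., without the floor.

**Variance-aware weights.** Let

$$\beta_0=11B\sqrt{HL/b},\qquad\beta_1=11B\sqrt{d\ell},\qquad\beta_2=3B(L/b)^{1/4}.$$

Put $\mathrm{pen}_1(\alpha)=\beta_1\|\alpha\|_\infty$ and $\mathrm{pen}_2(\alpha)=\beta_2\|\alpha\|_2$, and define two norms on $\mathbb R^{\mathcal D_4}$:

$$
F_{h,i}(\alpha)=\|\alpha\circ\hat\sigma_h^{(i)}\|_2+\mathrm{pen}_i(\alpha)+2\beta_0\|\alpha\|_2,\qquad i=1,2 .
$$

The stage-$h$ weights are $\alpha_h=\alpha'+\alpha''$, where $(\alpha',\alpha'')$ solves the second-order cone program

$$
\min\ F_{h,1}(\alpha')+F_{h,2}(\alpha'')\quad\text{subject to}\quad\sum_{k\in\mathcal D_4}(\alpha'_k+\alpha''_k)\phi_{k,h}=\hat u_h . \tag{6}
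$$

> **Algorithm 1 (`VA-BAL`).**
> 1. Split the data. Compute $\bar V_h$ from $\mathcal D_1$, and $\bar M_{h,1},\bar M_{h,2}$ from $\mathcal D_2$.
> 2. Set $\hat u_1=\mathbf v_1$.
> 3. For $h=1,\dots,H$: compute (4) and (5), obtain $\alpha_h$ from (6), and obtain $\hat u_{h+1}$ from (3) with $I=\mathcal D_4$.
> 4. Output $\hat v=\sum_h\sum_{k\in\mathcal D_4}\alpha_{k,h}r_{k,h}$, clipped to $[0,B]$.

**Intuition behind the penalties.** The estimate $\hat\sigma^{(1)}$ is accurate in Euclidean norm over the whole sample, so it can be trusted for weights that are spread out. The estimate $\hat\sigma^{(2)}$ is coarser but accurate at every sample point. Each $\mathrm{pen}_i$ is the matching price, and it takes the place of a variance floor. Half of $2\beta_0\|\alpha\|_2$ covers the error of the pilot. The other half pays for the noise that $\alpha_h$ passes to later stages through $\hat u_{h+1}$.

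## 4 Theoretical Results

### 4.1 OPE Error Bound

Throughout, $K\ge2$. The results of this subsection are proved in Appendix D.

**Theorem 4.1.** Under Assumptions 2.1–2.3, suppose that $K\ge10^4L(H+\log d)\,\ell$. Then for all balancing weights $w$, the output of Algorithm 1 satisfies

$$
\sqrt{\mathbb E(\hat v-v^\pi)^2}\le(1+4\varepsilon)\sqrt{\frac{\mathcal V(w)}K}
+cB\left[\frac{\sqrt{HL\ell}\,\|w\|_2}{K}+\min\left\{\frac{\sqrt{d\ell}\,\|w\|_\infty}{K},\ \frac{(L\ell)^{1/4}\|w\|_2}{K^{3/4}}\right\}\right].
$$

The algorithm does not depend on $w$. Taking $\varepsilon=1/\log K$ for large $K$ gives $\limsup_K K\,\mathbb E(\hat v-v^\pi)^2\le\inf_w\mathcal V(w)$, even if the variances vanish. For one-hot features and deterministic rewards, the right side is the Cramér–Rao bound of Jiang and Li (2016) with a known initial distribution.

Combining the theorem with (2) gives a high-probability bound with no additive remainder.

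**Corollary 4.2.** Under Assumptions 2.1–2.3, let $\delta\in(0,1/2]$ and $\ell_\delta=\log K\log(1/\delta)$. Let $G$ be the smallest odd integer that is at least $8\log(1/\delta)$. Run Algorithm 1 with $\varepsilon=1/8$ on $G$ disjoint groups of $\lfloor K/G\rfloor$ episodes, and let $\tilde v$ be the median output. If $K\ge cL(H+\log d)\ell_\delta$, then with probability at least $1-\delta$,

$$
|\tilde v-v^\pi|\le c\sqrt{\frac{\log(1/\delta)}K\sum_h\|\mathbf v_h\|^2_{\Lambda_h(\tau)^{-1}}},\qquad \tau=B^2\Big(\frac{HL\ell_\delta}K+\sqrt{\frac{L\ell_\delta}K}\Big).
$$

In particular, under the assumptions of Min et al., if $K\ge c(H^4+\log d)\ell_\delta/\kappa$, then with probability at least $1-\delta$,

$$
|\tilde v-v^\pi|\le c\sqrt{\frac{\log(1/\delta)}K\sum_h\|\mathbf v_h\|^2_{\Lambda_h^{-1}}}. \tag{7}
$$

Bound (7) implies (1). It has no $K^{-3/4}$ term, and it is smaller than the leading term of (1) by a factor of $\sqrt H$ when the stages contribute equally.

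### 4.2 Lower Bounds

Both theorems below hold for trajectory data and for stage-wise sampling, even if the behavior policy and the rewards are known. The hard instances satisfy the normalizations of Min et al. The proofs are in Appendix E.

For $C\ge64$ and $0<U\le CH^3$, let $\mathcal M(C,U)$ be the class of instances with $\sigma_r=0$ that satisfy Assumption 2.3 with $L=Cd$ and admit balancing weights with

$$
\sup_x|w_h(x)|\le C\ \text{ and }\ \mathbb E_h[w_h^2]\le C\ \text{ for all }h,\qquad \mathcal V(w)\le U .
$$

Let $\mathfrak R_K(C,U)$ be the minimax root mean squared error over this class. For $K\ge cCd(H+\log d)\log K$, Theorem 4.1 with $B=H$ and $\varepsilon=1/8$ gives

$$
\mathfrak R_K(C,U)\lesssim\sqrt{\frac UK}+\frac{CH^2\sqrt{d\log K}}K . \tag{8}
$$

**Theorem 4.3.** Let $H\ge16$ and $d\ge8$.

(a) For every $K$,
$$\mathfrak R_K(C,U)\ge c\min\Big\{\frac U{CH^2},\ \sqrt{\frac UK}+\frac{CH^2\sqrt d}K\Big\}.$$

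(b) For every integer $p$ with $2\le p\le H/8$, if $K\le cCHd^{1-1/p}/(p\log^2p)$, then $\mathfrak R_K(C,CH^3)\ge cH$.

**Remark (second-order term).** If $U\ge C^2H^4\sqrt d/K$, the minimum in (a) is at least half of its second entry. In this range (8) is tight in all of $U,C,H,d,K$, up to a factor $\sqrt{\log K}$. At the lower end of the range, the second-order term exceeds the first-order term by a factor $d^{1/4}$.

**Remark (phase transition).** Suppose that $H\ge8\lceil\log d\rceil$, and take $p=\lceil\log d\rceil$ and $U=CH^3$. For $K\le cHL/(\log d\,(\log\log d)^2)$, part (b) says that no estimator beats a constant guess by more than a constant factor. For $K\ge cHL\log K$, (8) gives error $O(H/\sqrt d)$. So every estimator needs a burn-in of order $HL$, up to logarithms, to satisfy a bound like Theorem 4.1.

The next result shows that the sample size required for (7) is also optimal.

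**Theorem 4.4.** Let $H\ge2$, $d\ge21$ and $K\ge L\ge36d$. For every estimator there is an instance with $\|\phi\|_2\le1$ and $1/\kappa\le L$ on which, with probability at least $1/4$,

$$
|\hat v-v^\pi|\ge c\min\Big\{\Big(\frac{H^4L}K\Big)^{1/4},\ d^{1/4},\ \Big(\frac Ld\Big)^{1/2}\Big\}\cdot\frac1{\sqrt K}\sum_h\|\mathbf v_h\|_{\Lambda_h^{-1}} .
$$

Taking $d$ and $L/d$ large shows that no condition of the form $K\ge o(H^4)/\kappa$ can guarantee the leading term of (1) with a universal constant.

### 4.3 Overview of the Proof Technique

The analysis rests on one error decomposition, which we apply to both the pilot and the final pass. Let $A_h=\int\psi_{h+1}(s')\,\mu_h(\mathrm ds')^\top$, so that $\mathbb P_h\psi_{h+1}(x)=A_h\phi(x)$. For a forward pass on $I$ started at a fixed $(h_0,u)$, put $u_{h_0}=u$ and $u_{h+1}=A_hu_h$.

Let $\mathcal G_h$ be the $\sigma$-field generated by the split, the episodes outside $I$, and the episodes in $I$ up to and including $x_{k,h}$. In entrywise products, $\sigma_h$ denotes the vector $(\sigma_h(x_{k,h}))_{k\in I}$.

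**Lemma 4.5.** Suppose that each $\alpha_h$ is $\mathcal G_h$-measurable. Let $\mathcal E_{h_0}\supseteq\dots\supseteq\mathcal E_H$ be events with $\mathcal E_h\in\mathcal G_h$. Suppose that for some numbers $n,c'>0$, on $\mathcal E_h$,

$$\hat\Sigma_h\succeq\tfrac n2\Sigma_h\quad\text{and}\quad\|\alpha_h\|_2\le c'\|\hat u_h\|_{\hat\Sigma_h^{-1}} .$$

Define the seminorm $\mathsf N(Z_h)=(\sum_{h\ge h_0}\mathbb E[\mathbf 1_{\mathcal E_h}Z_h^2])^{1/2}$, and put $X=\mathsf N(\|\alpha_h\circ\sigma_h\|_2)$ and $Y=\mathsf N(\|\alpha_h\|_2)$. Then $Y<\infty$, and

$$
\mathbb E\big[\mathbf 1_{\mathcal E_H}(\text{output}-u^\top\theta_{h_0})^2\big]\le X^2,\qquad
\mathsf N\big(\|\hat u_h-u_h\|_{\hat\Sigma_h^{-1}}\big)\le\sqrt{2HL/n}\;Y .
$$

The objective in (6) bounds $\|\alpha_h\circ\sigma_h\|_2+\beta_0\|\alpha_h\|_2$ from above. Comparing its minimizer with oracle weights, and using the second part of the lemma, gives

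$$\sqrt{X^2+\beta_0^2Y^2}\le(\text{oracle cost})+\sqrt\varepsilon\,\beta_0Y .$$

After squaring, $Y$ cancels. The proof therefore never needs an estimated weighted covariance matrix to converge, which is where the sample size in (1) comes from.

## 5 Related Work

**Off-policy evaluation with linear features.** Hao et al. (2021) and Zhang et al. (2022) describe the asymptotic variance of unweighted FQE, and the latter also give finite-sample bounds. Wang et al. (2024) improve its horizon dependence by adding variances across stages. Under heteroscedasticity, the variance of unweighted FQE can be much larger than $\inf_w\mathcal V(w)$. Xie et al. (2023) study asymptotic efficiency in linear MDPs. Amortila et al. (2026) and Li and Jiang (2026) obtain dimension-free leading terms under realizability alone, with bounds that scale with the range of the values. The telescoping identity in Lemma 4.5 appears in the latter work.

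**Variance weighting and balancing.** Yin et al. (2022) and Xiong et al. (2023) use floored variance weights for offline policy learning. Zhou and Gu (2022) combine variance and uncertainty in the weights of an online regression, in the same spirit as our penalties. In single-stage problems, Hirshberg and Wager (2021) choose sample weights by convex optimization. Mou et al. (2022, 2023) give non-asymptotic instance-dependent bounds in that setting, the later paper with estimated variances. Lemma C.2 adapts the log-loss argument of Foster and Krishnamurthy (2021), and the use of medians goes back to Nemirovski and Yudin (1983).

**Lower bounds.** Duan et al. (2020) prove a first-order lower bound for high-variance instances. Rates of order $\sqrt d/K$, proved with random-sign priors, are classical for quadratic and bilinear functionals (Bickel and Ritov, 1988; Robins et al., 2009). Theorem 4.3 embeds such a functional, and its higher-degree analogues, in a linear MDP. Theorem 4.4 uses incidental parameters in the manner of Neyman and Scott (1948).

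## 6 Conclusion and Future Work

We determined, up to logarithmic factors, the second-order error and the burn-in of variance-aware OPE in linear MDPs. The upper bounds are for a new estimator, and we make no claim about the algorithm of Min et al. itself.

Three limitations remain. The lower bounds are minimax over classes and do not show that $\inf_w\mathcal V(w)$ is optimal at each individual linear MDP. Coverage is still assumed in every feature direction. Finally, reward noise enters through a known bound on its variance.

## A Further Comparison with Min et al. (2021)

**Sample size.** Their theorem requires $K\ge cC_3d^2\log^2(dH^2K/(\kappa\delta))$. By the definition of their constant, $C_3\ge H^6/(8\kappa^2\lambda_{\min}(\Lambda_1))$. Since $\operatorname{tr}\Lambda_1\le1/2$, we have $\lambda_{\min}(\Lambda_1)\le1/(2d)$. Their condition therefore implies $K\gtrsim d^3H^6\ell_\delta/\kappa^2$, which implies the condition for (7) up to a universal constant.

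**Unknown $\kappa$.** Set aside $n$ episodes, let $\bar\Sigma_h$ be their empirical second-moment matrices, and put $\hat L=2\max_h\|\bar\Sigma_h^{-1}\|$. By Lemma F.1, $\hat L\in[1/\kappa,4/\kappa]$ except with probability $2Hde^{-n\kappa/8}$. With $n=\lfloor K/2\rfloor$ this probability is at most $\delta/2$ under the condition for (7). Applying Corollary 4.2 to the other episodes, conditionally on $\hat L$, changes only the constants.

## B Proof of the Error Decomposition

*Proof of Lemma 4.5.* By Jensen's inequality, $\|\psi_h(s)\|_{\Sigma_h^{-1}}\le\sqrt L$. On $\mathcal E_h$ we thus have $\|\alpha_h\|_2\le c'\sqrt{2/n}\,\|\hat u_h\|_{\Sigma_h^{-1}}$ and, for $h<H$, $\|\hat u_{h+1}\|_{\Sigma_{h+1}^{-1}}\le\sqrt{KL}\,\|\alpha_h\|_2$. By induction each $\mathbf 1_{\mathcal E_h}\alpha_h$ is bounded, so $Y<\infty$.

Let $\Delta_{k,h}=r_{k,h}+V^\pi_{h+1}(s'_{k,h})-Q_h^\pi(x_{k,h})$. By (3), on $\mathcal E_h$,

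$$
\sum_k\alpha_{k,h}\Delta_{k,h}=\sum_k\alpha_{k,h}r_{k,h}+\hat u_{h+1}^\top\theta_{h+1}-\hat u_h^\top\theta_h .
$$

Summing over $h$, the error on $\mathcal E_H$ equals $\sum_h\mathbf 1_{\mathcal E_h}\sum_k\alpha_{k,h}\Delta_{k,h}$. Given $\mathcal G_h$, the $\Delta_{k,h}$ are independent and centered, with variances at most $\sigma_h^2(x_{k,h})$. They are also measurable with respect to every later $\mathcal G_j$. All the terms are therefore orthogonal, which proves the first bound.

Let $\zeta_{k,j}=\psi_{j+1}(s'_{k,j})-A_j\phi_{k,j}$. On $\mathcal E_j$ we have $\hat u_{j+1}=A_j\hat u_j+\sum_k\alpha_{k,j}\zeta_{k,j}$. Hence on $\mathcal E_h$,

$$
\hat u_h-u_h=\sum_{j=h_0}^{h-1}\mathbf 1_{\mathcal E_j}\sum_k\alpha_{k,j}\,A_{h-1}\cdots A_{j+1}\zeta_{k,j},
$$

where an empty product is the identity. The vector $A_{h-1}\cdots A_{j+1}\psi_{j+1}(s)$ equals $\mathbb E_\pi[\phi(x_h)\mid s_{j+1}=s]$, so its squared $\Sigma_h^{-1}$-norm is at most $L$. Centering does not increase a conditional second moment. By the same orthogonality, the expected squared $\Sigma_h^{-1}$-norm of the right side is at most $LY^2$. The second bound follows from $\hat\Sigma_h^{-1}\preceq(2/n)\Sigma_h^{-1}$ on $\mathcal E_h$ and a sum over $h$. ∎

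## C Lemmas for the Variance Estimators

We work under the hypotheses of Theorem 4.1. They imply $J\le41\log K$ and $K\ge Hd$, and

$$
b\ge121L(H+\log d),\qquad \frac K{82\ell}\le b\le\varepsilon K,\qquad \beta_0\le B,\qquad\beta_2\le B. \tag{9}
$$

Let $N=\mathbb E|\mathcal D_4|=(1-\varepsilon)(K-2Jb)$, so that $N\ge(1-3\varepsilon)K\ge5K/8$.

### C.1 Accuracy of the Pilot Estimators

**Lemma C.1.** Fix $h$ and $x$. With probability at least $1-3K^{-4}$,

$$
\big(\mathbb P_h(\bar V_{h+1}-V^\pi_{h+1})^2(x)\big)^{1/2}\le9B\sqrt{HL/b},\qquad
\big|\bar M_{h,j}-\mathbb P_h\bar V_{h+1}^j\big|(x)\le2B^j\sqrt{L/b}\quad(j=1,2). \tag{10}
$$

*Proof.* By Lemma F.1 and (9), a given block has $\hat\Sigma_{h'}\succeq(b/2)\Sigma_{h'}$ at all stages $h'$, except with probability $Hde^{-b/(8L)}\le1/8$.

Fix $h_0$ and $s$. Apply Lemma 4.5 to the least-norm pass on one block started at $(h_0,\psi_{h_0}(s))$. Take $n=b$, and let $\mathcal E_{h'}$ be the event that the Gram bound holds at stages $h_0,\dots,h'$. Each $u_{h'}$ is an expected feature, so $\|u_{h'}\|^2_{\hat\Sigma_{h'}^{-1}}\le2L/b$ on $\mathcal E_{h'}$. The triangle inequality gives

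$$Y\le\sqrt{2HL/b}\,(1+Y).$$

Since $2HL/b\le1/4$, it follows that $X^2\le B^2Y^2\le8B^2HL/b$. By Chebyshev's inequality, the output is within $8B\sqrt{HL/b}$ of $V^\pi_{h_0}(s)$ with probability at least $3/4$. By Lemma F.2, $\bar V_{h_0}(s)$ has this accuracy except with probability $e^{-J/8}\le K^{-5}$.

The set of states at which $\bar V_{h+1}$ lacks this accuracy thus has expected $\mathbb P_h(\cdot|x)$-mass at most $K^{-5}$. By Markov's inequality, its mass is at most $1/K$ except with probability $K^{-4}$. In that case $\mathbb P_h(\bar V_{h+1}-V^\pi_{h+1})^2(x)\le64B^2HL/b+B^2/K$, which gives the first bound.

Now condition on $\mathcal D_1$ and on a stage-$h$ design of a block of $\mathcal D_2$ that satisfies the Gram bound. Since $\mathbb P_h\bar V_{h+1}^j$ is linear in $\phi$, the least-squares prediction at $x$ is unbiased. Its variance is at most $(B^{2j}/4)(2L/b)$. Its error therefore exceeds $2B^j\sqrt{L/b}$ with conditional probability at most $1/8$. Lemma F.2 bounds the failure probability of each median by $K^{-5}$. ∎

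### C.2 Convergence of the Poisson Regression

**Lemma C.2.** Fix $h$. For $k\in\mathcal D_3\cup\mathcal D_4$ let

$$f_k^*=B^{-2}\big[\mathbb V_h\bar V_{h+1}(x_{k,h})+(\mathbb P_h\bar V_{h+1}(x_{k,h})-\bar m_k)^2\big].$$

With probability at least $1-K^{-3}$, we have $\|\sqrt{\hat f}-\sqrt{f^*}\|_2\le11\sqrt{d\ell}$, where the norm runs over all of $\mathcal D_3\cup\mathcal D_4$.

*Proof.* Condition on $\mathcal D_1$, $\mathcal D_2$ and the remaining $x_{k,h}$, but not on the indicators $Z_k=\mathbf 1\{k\in\mathcal D_3\}$. Then $\mathcal F_h$ is fixed. The $y_k\in[0,1]$ have means $f_k^*$ and are independent of each other and of the $Z_k$. Expanding the square in $y_k$ shows that $f^*\in\mathcal F_h$.

Fix $f\in\mathcal F_h$ and $k$. Put $a=f_k+1/K$, $a^*=f_k^*+1/K$, $\tilde y=y_k+1/K\in[0,2]$ and $D_k(f)=(\sqrt a-\sqrt{a^*})^2\le1$. The inequality $t^\gamma\le1+\gamma(t-1)$, valid for $t>0$ and $\gamma\in[0,1]$, gives

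$$
\mathbb E\,e^{-(l_k(f)-l_k(f^*))/4}=e^{-(a-a^*)/4}\,\mathbb E\big(\sqrt{a/a^*}\big)^{\tilde y/2}
\le e^{-(a-a^*)/4}\Big(1+\frac{\sqrt{aa^*}-a^*}2\Big)\le e^{-D_k(f)/4}.
$$

Averaging over $Z_k$,

$$\mathbb E\,e^{-Z_k(l_k(f)-l_k(f^*))/4}\le1-\varepsilon\big(1-e^{-D_k(f)/4}\big)\le e^{-\varepsilon D_k(f)/8}.$$

The set $\mathcal F_h$ lies in the sup-norm unit ball of a space of dimension at most $2d+1$. It therefore contains a $K^{-2}$-net of size at most $(3K^2)^{2d+1}\le K^{9d}$. By Markov's inequality and a union bound, with probability at least $1-K^{-3}$ every $f$ in the net satisfies

$$
\frac\varepsilon8\sum_kD_k(f)\le\frac14\sum_kZ_k\big(l_k(f)-l_k(f^*)\big)+12d\log K .
$$

Let $f$ be the net point nearest to $\hat f$. Each $l_k$ is $K$-Lipschitz in $f_k$, and $\hat f$ minimizes the loss, so the sum on the right is at most $1$. Hence $\sum_kD_k(f)\le100d\ell$. Finally,

$$\Big|\sqrt{\hat f_k}-\sqrt{f_k^*}\Big|\le\sqrt{D_k(f)}+K^{-1}+K^{-1/2},$$

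so the norm in the statement is at most $10\sqrt{d\ell}+2\le11\sqrt{d\ell}$. ∎

### C.3 Validity of the Objective

**Lemma C.3.** Take $I=\mathcal D_4$. There are events $\mathcal E_1\supseteq\dots\supseteq\mathcal E_H$, with $\mathcal E_h\in\mathcal G_h$ and $\Pr(\mathcal E_H)\ge1-5K^{-2}$, with the following property. On $\mathcal E_h$ we have $\hat\Sigma_h\succeq(N/2)\Sigma_h$ and, for all $\alpha$ and $i=1,2$,

$$
\|\alpha\circ\sigma_h\|_2+\beta_0\|\alpha\|_2\le F_{h,i}(\alpha)\le\|\alpha\circ\sigma_h\|_2+3\beta_0\|\alpha\|_2+2\,\mathrm{pen}_i(\alpha). \tag{11}
$$

*Proof.* Call stage $h$ *good* if the Gram bound holds, (10) holds at $x_{k,h}$ for all $k\in\mathcal D_4$, and the conclusion of Lemma C.2 holds. These conditions involve the episodes of $\mathcal D_4$ only through the $x_{k,h}$, so they are $\mathcal G_h$-measurable.

The points $x_{k,h}$ are independent of $\mathcal D_1$ and $\mathcal D_2$. By Lemmas F.1, C.1 and C.2, a stage fails to be good with probability at most $de^{-N/(8L)}+3K^{-3}+K^{-3}\le5K^{-3}$. Let $\mathcal E_h$ be the event that stages $1,\dots,h$ are good. Since $H\le K$, the probability bound follows.

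On $\mathcal E_h$, put $\bar\sigma_k=(\mathbb V_h\bar V_{h+1}(x_{k,h})+\sigma_r^2)^{1/2}$. Standard deviation is a seminorm and $y\mapsto(y^2+\sigma_r^2)^{1/2}$ is $1$-Lipschitz. So (10) gives $\|\bar\sigma-\sigma_h\|_\infty\le9B\sqrt{HL/b}$.

For $i=1$, put $\sigma_k^\circ=(B^2f_k^*+\sigma_r^2)^{1/2}$. By (10), $\|\sigma^\circ-\bar\sigma\|_\infty\le2B\sqrt{L/b}$, and so $\|\sigma^\circ-\sigma_h\|_\infty\le\beta_0$. By Lemma C.2, $\|\hat\sigma_h^{(1)}-\sigma^\circ\|_2\le\beta_1$.

For $i=2$, (10) gives $|\bar M_{h,2}-\bar M_{h,1}^2-\mathbb V_h\bar V_{h+1}|\le6B^2\sqrt{L/b}\le\beta_2^2$ at each $x_{k,h}$. Using $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$ and $\sigma_h\le B$, we get $\|\hat\sigma_h^{(2)}-\sigma_h\|_\infty\le\beta_2+\beta_0$.

In both cases $\|\alpha\circ(\hat\sigma_h^{(i)}-\sigma_h)\|_2\le\mathrm{pen}_i(\alpha)+\beta_0\|\alpha\|_2$, and (11) follows. ∎

## D Proof of OPE Convergence

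### D.1 Proof of Theorem 4.1

We use the events of Lemma C.3. By (9), $F_{h,2}(\alpha)\le4B\|\alpha\|_2$ for all $\alpha$. Taking $\alpha'=0$ and the least-norm $\alpha''$ in (6) shows that $\beta_0\|\alpha_h\|_2\le4B\|\hat u_h\|_{\hat\Sigma_h^{-1}}$ on $\mathcal E_h$. The weights $\alpha_h$ are $\mathcal G_h$-measurable. So Lemma 4.5 applies with $n=N$ and $u_h=\mathbf v_h$.

**Step 1: comparison with the oracle.** Let $\alpha^w_{k,h}=w_h(x_{k,h})/N$ and $e_h=\mathbf v_h-\sum_{k\in\mathcal D_4}\alpha^w_{k,h}\phi_{k,h}$. Fix $i\in\{1,2\}$. We build a feasible point of (6) by placing $\alpha_h^w$ in component $i$, and adding to component $2$ the least-norm weights for the vector $e_h+(\hat u_h-\mathbf v_h)$. The lower bound in (11) and the optimality of $\alpha_h$ give, on $\mathcal E_h$,

$$
\|\alpha_h\circ\sigma_h\|_2+\beta_0\|\alpha_h\|_2\le F_{h,i}(\alpha_h^w)+4B\|e_h\|_{\hat\Sigma_h^{-1}}+4B\|\hat u_h-\mathbf v_h\|_{\hat\Sigma_h^{-1}} . \tag{12}
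$$

**Step 2: the three terms.** Since $\mathbb E|\mathcal D_4|=N$,

$$\mathsf N(\|\alpha_h^w\circ\sigma_h\|_2)\le\sqrt{\mathcal V(w)/N},\qquad\mathsf N(\|\alpha^w_h\|_2)\le\|w\|_2/\sqrt N,\qquad\mathsf N(\|\alpha_h^w\|_\infty)\le\|w\|_\infty/N .$$

Together with the upper bound in (11), these control the first term of (12).

Because $w$ is balancing, $e_h$ is a centered sum of independent vectors indexed by $\mathcal D_3\cup\mathcal D_4$. Thus $\mathbb E\|e_h\|^2_{\Sigma_h^{-1}}\le L\,\mathbb E_h[w_h^2]/N$, and $\mathsf N(\|e_h\|_{\hat\Sigma_h^{-1}})\le\sqrt{2L}\,\|w\|_2/N$.

By Lemma 4.5, the seminorm of the last term of (12) is at most $4B\sqrt{2HL/N}\,Y$. This is at most $\sqrt\varepsilon\,\beta_0Y$, because $b\le\varepsilon K\le8\varepsilon N/5$.

**Step 3: cancellation.** Apply $\mathsf N$ to (12), with the better choice of $i$. We obtain $\sqrt{X^2+\beta_0^2Y^2}\le S+\sqrt\varepsilon\,\beta_0Y$, where

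$$
S=\sqrt{\frac{\mathcal V(w)}N}+\frac{3\beta_0\|w\|_2}{\sqrt N}+2\min\Big\{\frac{\beta_1\|w\|_\infty}N,\frac{\beta_2\|w\|_2}{\sqrt N}\Big\}+\frac{4B\sqrt{2L}\,\|w\|_2}N .
$$

By Cauchy–Schwarz, $(S+\sqrt\varepsilon\,\beta_0Y)^2\le S^2/(1-\varepsilon)+\beta_0^2Y^2$. Since $Y<\infty$, we conclude that $X\le S/\sqrt{1-\varepsilon}$.

Clipping does not increase the error, and the clipped error is at most $B$. Therefore

$$\sqrt{\mathbb E(\hat v-v^\pi)^2}\le\frac S{\sqrt{1-\varepsilon}}+\frac{\sqrt5\,B}K .$$

We have $(1-\varepsilon)N\ge(1-4\varepsilon)K$ and $(1-4\varepsilon)^{-1/2}\le1+4\varepsilon$, which gives the leading term. By (9), $\beta_0\lesssim B\sqrt{HL\ell/K}$ and $\beta_2\lesssim B(L\ell/K)^{1/4}$, which gives the remainder. Finally, the constant function $1$ is linear in $\phi$, so $\mathbb E_hw_h=1$ and $\|w\|_2\ge1$. The term $\sqrt5B/K$ is therefore absorbed. ∎

### D.2 Proof of Corollary 4.2

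Let $K'=\lfloor K/G\rfloor$, so that $K'\gtrsim K/\log(1/\delta)$. For $c$ large enough, Theorem 4.1 applies to each group. Using the second entry of its minimum, each output has root mean squared error at most

$$c\big(\sqrt{\mathcal V(w)}+\sqrt\tau\,\|w\|_2\big)/\sqrt{K'} .$$

Choose the minimizer $w$ of (2). By Chebyshev's inequality, each output is within twice this bound with probability at least $3/4$. Lemma F.2 then proves the first claim.

For (7), take $B=H$, $\sigma_r=1$ and $L=1/\kappa$. The condition on $K$ gives $\tau\le1$. Hence $\sigma_h^2+\tau\le\frac32(\max\{1,\mathbb V_hV_{h+1}^\pi\}+1)$, and $\Lambda_h(\tau)\succeq\frac23\Lambda_h$. ∎

## E Proofs of the Lower Bounds

In both constructions an action is a convex combination of standard basis vectors, and $\phi(s,a)=a$. At each stage, each coordinate is assigned a probability law for the next state. This defines a linear MDP with $\|\phi\|_2\le1$ and $\|\int f\,\mathrm d\mu_h\|_2\le\sqrt d$ for $|f|\le1$. Rewards are deterministic, with $\|\gamma_h\|_2\le1$.

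The behavior policy draws i.i.d. actions regardless of the state. Given all the actions, the next states are therefore independent. It suffices to treat trajectory data. Indeed, $K$ stage-wise samples can be produced from $2K$ trajectories, by taking the actions, rewards and next states from the first $K$ and the current states from the other $K$.

### E.1 Proof of Theorem 4.3

**MDP instance.** Let $m=\lfloor(d-3)/5\rfloor\ge d/12$, $\chi=C/64$, and $T=\lfloor H/(2p)\rfloor-1\ge H/(4p)$. The parameters are $\eta\in(0,1]$ and $z\in[-1,1]^{m\times p}$.

There are $m$ *lanes*. Lane $i$ has four states, $\mathrm{wait}(i,\varsigma)$ and $\mathrm{done}(i,\varsigma)$ for $\varsigma=\pm1$. There are also $d-5m\in[3,7]$ absorbing states, three of which are called $g_+,g_0,g_-$. Each state $s$ has a coordinate $e_s$, and each lane has one more coordinate $o_i$.

The first $p(T+1)$ stages form $p$ phases. Each phase has $T$ ordinary stages followed by a closing stage. The coordinate of an absorbing state always leads to that state. The other coordinates behave as follows.

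- At an ordinary stage of phase $t$, a done coordinate leads to its own state, and $o_i$ leads to a uniform state of lane $i$. The coordinate of $\mathrm{wait}(i,\varsigma)$ leads to $\mathrm{done}(i,\pm\varsigma)$ with probability $\eta(1\pm z_{i,t})/2$, and otherwise to its own state.
- At a closing stage, the wait coordinates and $o_i$ lead to $g_0$. The coordinate of $\mathrm{done}(i,\varsigma)$ leads to $\mathrm{wait}(i,\varsigma)$ if $t<p$, and to $g_\varsigma$ if $t=p$.
- After the phases, all five coordinates of each lane lead to $g_0$.

Rewards are zero during the phases, and $\gamma_h=\frac12e_{g_+}+\frac14e_{g_0}$ afterwards. The initial state is $\mathrm{wait}(i,+1)$ with $i$ uniform.

**Behavior and target policy.** The target plays $e_s$ in state $s$. Put $R=(H-p(T+1))/4\in[H/8,H/4]$ and $q=1-(1-\eta)^T$. The target completes each phase with probability $q$, and completing phase $t$ multiplies its expected sign by $z_{i,t}$. Hence

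$$
v^\pi=R\Big(1+\frac{q^p}m\sum_{i=1}^m\prod_{t=1}^pz_{i,t}\Big). \tag{13}
$$

For each lane $i$, the behavior policy plays each of the five actions $o_i$ and $(e_s+o_i)/2$, for $s$ in the lane, with probability $\varpi=1/(10m\chi)$. It spreads the remaining mass evenly over the absorbing coordinates, each of which receives at least $1/14$.

**Membership in the class.** For a lane state, $e_s=2\cdot\frac{e_s+o_i}2-o_i$. By Lemma F.4, every feature has squared $\Sigma_h^{-1}$-norm at most $5/\varpi\le Cd$.

Let $\rho_h$ be the state law of the target at stage $h$. Let $\bar\rho_h$ be its total mass on the lanes, which is split equally among them. The following weights are balancing:

$$w_h\big(\tfrac{e_s+o_i}2\big)=\frac{2\rho_h(s)}\varpi,\qquad w_h(o_i)=-\frac{\bar\rho_h}{m\varpi},\qquad w_h(e_g)=\frac{\rho_h(g)}{\Pr(a=e_g)}\ \text{ for absorbing }g .$$

They satisfy $|w_h|\le20\chi\le C$. The lane actions contribute at most $50\chi\bar\rho_h^2$ to $\mathbb E_h[w_h^2]$, and the absorbing actions at most $14$. So $\mathbb E_h[w_h^2]\le C$, and hence $\mathcal V(w)\le CH^3$.

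For $p=2$ we have a better bound on $\mathcal V(w)$. Absorbing actions have zero variance. In phase 1, every state reachable by a lane action has value within $Rq$ of $R$, so $\sigma_h^2\le R^2q^2$. In phase 2, $\bar\rho_h=q$ and $\sigma_h^2\le R^2$. After the phases, $\bar\rho_h=0$. Therefore

$$
\mathcal V(w)\le25H\chi R^2q^2\le CH^3q^2\qquad(p=2). \tag{14}
$$

**Information in the data.** The parameter $z_{i,t}$ affects only the two behavior actions that involve a wait coordinate of lane $i$, and only at the ordinary stages of phase $t$. Let $n_{i,t}$ be the number of such samples. Its mean is $\bar n=KT/(5m\chi)$, and the counts of different phases are independent.

For one such sample, negating $z_{i,t}$ swaps the two probabilities $\frac18+\frac\eta4(1\pm z_{i,t})$. The squared Hellinger distance between the two laws is at most $\eta^2z_{i,t}^2$.

Let $\Pi_\pm$ be the prior under which the rows of $z$ are independent and uniform on the sign vectors with product $\pm1$. By (13), $v^\pi=R(1\pm q^p)$ under $\Pi_\pm$.

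Condition on the actions and fix a lane $i$. Let $P_t^\pm$ be the law of its $n_{i,t}$ samples when $z_{i,t}=\pm1$. Put $\bar P_t=(P_t^++P_t^-)/2$ and $D_t=(P_t^+-P_t^-)/(2\bar P_t)$. Under $\Pi_\pm$, the product of the signs over any nonempty proper subset of the phases has mean zero. So the data of the lane have density $1\pm\prod_tD_t$ with respect to $\bigotimes_t\bar P_t$. Moreover,

$$\mathbb E_{\bar P_t}D_t^2\le\mathrm{Hel}^2(P_t^+,P_t^-)\le\eta^2n_{i,t},\qquad\big(\sqrt{1+y}-\sqrt{1-y}\big)^2\le2y^2\quad(|y|\le1).$$

The lane thus contributes at most $2\prod_t\eta^2n_{i,t}$ to the squared Hellinger distance. Summing over the lanes and averaging over the actions, the two mixtures satisfy $\mathrm{Hel}^2\le2m(\eta^2\bar n)^p$. By Lemma F.3, whenever these instances lie in the class,

$$
\eta^2\bar n\le(8m)^{-1/p}\quad\Longrightarrow\quad\mathfrak R_K\ge Rq^p/2 . \tag{15}
$$

**Part (b).** Take $\eta=\min\{1,\log(2p)/T\}$. Then $q\ge1-1/(2p)$, so $q^p\ge1/2$. Also $\eta^2\bar n\le K\log^2(2p)/(5Tm\chi)$. The assumed bound on $K$ makes (15) applicable, and $\mathfrak R_K\ge H/32$.

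**Part (a).** Take $p=2$ and $\eta=\lambda/T$, where $0<\lambda\le\lambda_0:=\sqrt{U/(CH^3)}\le1$. Then $\lambda/2\le q\le\lambda$, and by (14) the instances lie in $\mathcal M(C,U)$.

First choose $\lambda^2=\min\{\lambda_0^2,\,T\chi\sqrt m/K\}$. Then $\eta^2\bar n\le1/(5\sqrt m)$, and (15) gives

$$\mathfrak R_K\gtrsim H\lambda^2\gtrsim\min\Big\{\frac U{CH^2},\frac{CH^2\sqrt d}K\Big\}.$$

Next choose $\lambda=\lambda_0$ and $\zeta=\min\{1,\sqrt{T\chi/K}/\lambda_0\}$. Compare the two instances with $z_{i,2}=1$ for all $i$ and either $z_{i,1}=\zeta$ for all $i$ or $z_{i,1}=-\zeta$ for all $i$. They satisfy $\mathrm{Hel}^2\le m\bar n\eta^2\zeta^2\le1/5$, and their values differ by $2Rq^2\zeta$. Lemma F.3 gives

$$\mathfrak R_K\gtrsim H\lambda_0^2\zeta\gtrsim\min\Big\{\frac U{CH^2},\sqrt{\frac UK}\Big\}.$$

Averaging the last two displays proves (a). ∎

### E.2 Proof of Theorem 4.4

**MDP instance.** Let $m=d-4$ and $L_0=L/6$, and put

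$$\lambda=\tfrac14\sqrt{L_0/K},\qquad\vartheta_1=\frac\lambda{24\sqrt m},\qquad\varpi=(KL_0)^{-1/2}.$$

There is an initial state, a good state and a bad state. The coordinates are $e_0,e_1,\dots,e_m,e_*,e_{\rm g},e_{\rm b}$. At stage 1 they lead to the bad state with probabilities $\vartheta,\lambda_1,\dots,\lambda_m,\frac12,0,1$, and otherwise to the good state. At later stages, $\vartheta$ and the $\lambda_i$ are replaced by $\frac12$. The rewards are $\gamma_1=0$ and $\gamma_h=e_{\rm g}$ for $h\ge2$.

The family consists of the instances with $\vartheta\in\{0,\vartheta_1\}$, all $\lambda_i\in\{0,\lambda\}$, and $\lambda_i=0$ for at least $m/4$ indices.

**Behavior and target policy.** The target plays $e_0$, $e_{\rm g}$ and $e_{\rm b}$ in the initial, good and bad state respectively. Thus $v^\pi=(H-1)(1-\vartheta)$. The behavior policy plays

- each of $(e_0+e_i)/2$ and $e_i$, for $i\in[m]$, with probability $\varpi\le1/L_0$;
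- each $(e_i+e_*)/2$, for $0\le i\le m$, with probability $1/L_0$;
- each of $e_*,e_{\rm g},e_{\rm b}$ with an equal share of the remaining mass, which is at least $1/6$.

Expand a unit vector $u$ in the last two groups of actions. Lemma F.4 gives $\|u\|^2_{\Sigma_h^{-1}}\le4L_0+6d+6\le L$, so $1/\kappa\le L$.

**Size of the benchmark.** Average the identity $e_0=2\cdot\frac{e_0+e_i}2-e_i$ over the indices with $\lambda_i=0$. On these actions $\mathbb V_1V_2^\pi\le H^2\vartheta_1$. Since $K\varpi\lambda=1/4$, Lemma F.4 gives

$$\|\mathbf v_1\|^2_{\Lambda_1^{-1}}\le\frac{20(H^2\vartheta_1+2)}{m\varpi}=\frac{80K\lambda(H^2\vartheta_1+2)}m .$$

For $h\ge2$ it gives $\|\mathbf v_h\|^2_{\Lambda_h^{-1}}\le12$. Hence, throughout the family,

$$
\frac1{\sqrt K}\sum_h\|\mathbf v_h\|_{\Lambda_h^{-1}}\lesssim H\vartheta_1\Big(d^{-1/4}+\Big(\frac K{H^4L}\Big)^{1/4}+\Big(\frac dL\Big)^{1/2}\Big). \tag{16}
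$$

**Information in the data.** First let the $\lambda_i$ be i.i.d. uniform on $\{0,\lambda\}$, and compare $\vartheta=0$ with $\vartheta=\vartheta_1$. Condition on the actions and fix $i\in[m]$. Let $n_1,n_2,n_3$ count the stage-1 actions $(e_0+e_i)/2$, $e_i$ and $(e_i+e_*)/2$. Let $Q$ be the law of their outcomes when $(\vartheta,\lambda_i)=(0,\lambda)$.

Relative to $Q$, let $f_a$ be the density of the first group when its Bernoulli parameter is $a$. Let $g$ be the density of the other two groups when $\lambda_i=0$. The mixture over $\lambda_i$ has density

$$M_\vartheta=\tfrac12f_{\vartheta/2}\,g+\tfrac12f_{(\vartheta+\lambda)/2},\qquad\text{and}\qquad M_0\ge\tfrac12 .$$

With $s=\frac\lambda2(1-\frac\lambda2)\ge\frac\lambda4$, a direct computation gives

$$
\mathbb E_Q[f_af_{a'}]=\Big(1+\frac{(a-\lambda/2)(a'-\lambda/2)}s\Big)^{n_1},\qquad\mathbb E_Q[g^2]\le e^{2\lambda n_2+2\lambda^2n_3}.
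$$

For $a\in[0,\lambda]$ we have $(a-\lambda/2)^2/s\le\lambda$. Differentiating the first identity in $a$ and $a'$ therefore yields

$$\mathbb E_Q(\partial_af_a)^2\le\frac{n_1}s(1+\lambda n_1)e^{\lambda n_1}\le4\lambda^{-2}e^{3\lambda n_1}.$$

It follows that $\mathbb E_Q(f_{a+\vartheta_1/2}-f_a)^2\le(\vartheta_1/\lambda)^2e^{3\lambda n_1}$ for $a\in\{0,\lambda/2\}$. The three groups are independent under $Q$, so

$$
\mathrm{Hel}^2(M_{\vartheta_1},M_0)\le\mathbb E_Q\frac{(M_{\vartheta_1}-M_0)^2}{M_0}\le2(\vartheta_1/\lambda)^2e^{3\lambda n_1+2\lambda n_2+2\lambda^2n_3}.
$$

The counts are multinomial, and $e^y-1\le2y$ on $[0,1]$. So the exponential has mean at most $\exp(10K\varpi\lambda+4K\lambda^2/L_0)=e^{11/4}<16$.

The only other informative action is $(e_0+e_*)/2$. It contributes at most $(K/L_0)\cdot\frac43\vartheta_1^2\le(\vartheta_1/\lambda)^2$. In total, $\mathrm{Hel}^2\le(32m+1)(\vartheta_1/\lambda)^2\le1/16$, so the total variation distance is at most $1/4$.

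By Hoeffding's inequality, fewer than $m/4$ of the $\lambda_i$ vanish with probability at most $e^{-m/8}\le1/8$. After both priors are conditioned on the family, the total variation distance is thus at most $1/2$. By Lemma F.3, on some member of the family the error is at least $(H-1)\vartheta_1/2$ with probability at least $1/4$. Comparing with (16) completes the proof. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Matrix Chernoff; from Tropp, 2012, Theorem 1.1).** Let $X_k$ be independent positive semidefinite $d\times d$ matrices with $\|X_k\|\le L$ and $\sum_k\mathbb EX_k=nI$. Then each of the events $\lambda_{\min}(\sum_kX_k)\le n/2$ and $\lambda_{\max}(\sum_kX_k)\ge2n$ has probability at most $de^{-n/(8L)}$.

We apply it to $X_k=\mathbf 1\{k\in I\}\,\Sigma_h^{-1/2}\phi_{k,h}\phi_{k,h}^\top\Sigma_h^{-1/2}$.

**Lemma F.2 (Median).** Suppose that each of an odd number $J$ of independent estimates is within $\rho$ of a target with probability at least $3/4$. Then their median is within $\rho$ of the target with probability at least $1-e^{-J/8}$.

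*Proof.* If the median fails, at least half of the estimates fail. Apply Hoeffding's inequality. ∎

**Lemma F.3 (Le Cam; see Tsybakov, 2009, Chapter 2).** Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. This quantity is subadditive over product measures, and $\mathrm{TV}(P,Q)\le\mathrm{Hel}(P,Q)$. Suppose that $v^\pi$ is constant under each of two priors, that the two values differ by $2\Delta$, and that the two mixture laws of the data satisfy $\mathrm{TV}\le1/2$. Then every estimator has, on some instance in their supports, error at least $\Delta$ with probability at least $1/4$. Its root mean squared error there is at least $\Delta/2$.

**Lemma F.4.** Let $\rho$ be a function bounded between positive constants, and suppose that $\Lambda=\mathbb E[\phi\phi^\top/\rho]\succ0$. Then

$$\|u\|^2_{\Lambda^{-1}}=\min\{\mathbb E[w^2\rho]:\ \mathbb E[w\phi]=u\}.$$

In particular, suppose that $u=\sum_jc_j\phi_j$, where the feature $\phi_j$ has probability $\nu_j$ and $\rho$ equals $\rho_j$ on it. Then $\|u\|^2_{\Lambda^{-1}}\le\sum_jc_j^2\rho_j/\nu_j$.

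*Proof.* Let $y=\Lambda^{-1}u$. For any feasible $w$, Cauchy–Schwarz gives

$$u^\top y=\mathbb E[w\,\phi^\top y]\le\big(\mathbb E[w^2\rho]\big)^{1/2}(u^\top y)^{1/2}.$$

Equality holds for the feasible choice $w=\phi^\top y/\rho$. For the last claim, take $w=c_j/\nu_j$ on $\phi_j$ and zero elsewhere. ∎
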